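# A Short Proof That Minimum-Cost Flow Calibrates Recommendations over Disjoint Categories

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A calibrated recommendation list reflects a user's interests in their observed proportions. Abdollahpouri et al. (WSDM 2023) showed that a minimum-cost flow gives the best trade-off between relevance and a Kullback–Leibler calibration penalty. Their argument requires positive target proportions and one category per item. We give a shorter, self-contained proof under the same conditions. It rests on one identity: the cheapest integral flow that displays a given list costs minus the value of that list. The proof has no exchange argument and invokes no theorem about flows. It also covers fractional optima and identifies what the network optimizes when categories overlap. In that case, as a two-item example shows, the network can fail to optimize the original objective.

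**KEYWORDS:** recommender systems, calibration, minimum-cost flow

## 1 INTRODUCTION

A recommender that ranks by relevance alone can fill a list with a user's favorite genre and drop all the others. Calibration counters this by penalizing the gap between the genre proportions of the list and those of the user's history. Steck [10] built calibrated lists greedily, and Seymen et al. [9] used integer programming. Abdollahpouri et al. [1] constructed a network whose minimum-cost flows give optimal lists. Their Theorem 6.1 is the subject of this paper.

The proof in [1], the only one we know for this network, has two directions. The first turns a list into a flow and computes its cost. The second takes an optimal flow, invokes the integrality theorem, reroutes the flow repeatedly until it reaches a normal form, and computes the cost again. The rerouting relies on a convexity proposition that is stated without proof.

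The network uses a classical device: a convex cost is charged one increment at a time, and the cheapest increments are taken first. This goes back at least to Hu [7] and is textbook material [2, Chapter 14]. Harvey et al. [6] apply it to semi-matchings, and Antikacioglu and Ravi [4] apply it to recommendation. We rely on the same observation. For fractional flows we use the standard technique of pushing flow around a cycle of fractional edges, described for example by Kang and Payor [8]. Neither idea is ours, and we prove everything that we need from them.

Our simplification is to fix the list first and then minimize over the integral flows that display it. Once the list is fixed, all that remains is to pick the $r$ smallest of $n$ numbers in each category. The contributions are as follows:

- We prove the theorem of [1], for positive targets and one category per item, with a single cost computation in place of the two directions and the rerouting procedure.
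- The same proof shows that every optimal list arises from a minimum-cost flow, and that every fractional optimum is an average of integral ones.
- For overlapping categories, the proof shows that the network optimizes a variant in which each selected item counts toward just one of its categories. We give a counterexample for the objective in which it counts toward all of them.

## 2 CALIBRATION OF A RECOMMENDATION LIST

There are $m$ items, $n$ slots and $c$ categories, with $m\ge n\ge 1$. Every item belongs to at least one category. Placing item $i$ in slot $j$ has relevance $A_{ij}\in\mathbb R$. Category $k$ has target proportion $p(k)>0$; positivity is needed, here as in [1], for the edge costs to be finite. The trade-off parameter is $\lambda\in[0,1]$, and logarithms are natural.

A *list* $L$ assigns to each slot $j$ an item $i_j$ and a *label* $k_j$, where the items are distinct and $k_j$ is a category of $i_j$. Let $r_k$ be the number of slots labeled $k$. The *value* of $L$ is

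$$
V(L)=(1-\lambda)\sum_{j=1}^n A_{i_j j}-\lambda\sum_{k=1}^c E_{k,r_k},
\qquad
E_{k,r}=\frac rn\log\frac{r/n}{p(k)},\quad E_{k,0}=0. \tag{1}
$$

A list is *optimal* if it attains the maximum value, which we denote by $V^*$.

When each item has exactly one category, the labels are determined by the items. The last sum in (1) is then $D_{KL}(q\,\|\,p)$ for the list's category distribution $q(k)=r_k/n$. Maximizing $V$ is therefore exactly the calibration problem of [1, Equations 6–8].

## 3 THE FLOW NETWORK FOR CALIBRATION

The network of [1] has the following edges, each of capacity 1.

1. An edge $src\to y_j$ of cost 0, for each slot $j$.
2. An edge $y_j\to t_i$ of cost $-(1-\lambda)A_{ij}$, for each slot $j$ and item $i$.
3. An edge $t_i\to u_i$ of cost 0, for each item $i$.
4. An edge $u_i\to w_{k,s}$ of cost 0, for each item $i$, each category $k$ of $i$, and each $s\in\{1,\dots,n\}$.
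5. An edge $w_{k,s}\to snk$ of cost $\lambda d_k(s)$, for each $k$ and $s$, where $d_k(s)=E_{k,s}-E_{k,s-1}$.

The text of [1] takes its costs from the weighted objective, but its edge list omits the factors $1-\lambda$ and $\lambda$. We have restored them. The unweighted costs are twice those for $\lambda=1/2$.

A *flow* assigns to each edge a number in $[0,1]$ so that the net outflow is $n$ at $src$, $-n$ at $snk$, and 0 elsewhere. Its cost is the sum of these numbers weighted by the edge costs. It is *integral* if all the numbers are 0 or 1. An integral flow *displays* the list that gives slot $j$ the item and category visited by the unit passing through $y_j$.

## 4 OPTIMALITY

**Theorem 4.1.** *Suppose that $m\ge n\ge1$, $\lambda\in[0,1]$, every $p(k)$ is positive, and every item has at least one category. Then:*

*(a) The minimum cost of a flow is $-V^*$.*

*(b) The lists displayed by integral minimum-cost flows are exactly the optimal lists.*

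*(c) Every minimum-cost flow is a convex combination of integral minimum-cost flows.*

With one category per item, parts (a) and (b) give Theorem 6.1 of [1].

**Proof.** *Integral flows.* All $n$ edges leaving $src$ are full. Every node other than $src$ and $snk$ has a single incoming edge or a single outgoing edge, so it carries at most one unit. An integral flow is therefore the same thing as a family of internally disjoint paths

$$
src\to y_j\to t_{i_j}\to u_{i_j}\to w_{k_j,s_j}\to snk,\qquad j=1,\dots,n.
$$

Equivalently, it is a list $L$ together with numbers $s_j\in\{1,\dots,n\}$ that are distinct within each label. Its cost is

$$
-(1-\lambda)\sum_j A_{i_j j}+\lambda\sum_k\ \sum_{j:\,k_j=k}d_k(s_j).
$$

Fix $L$. The only remaining choice is that of $r_k$ distinct numbers for each $k$. The price

$$
d_k(s)=\int_{(s-1)/n}^{s/n}\Bigl(1+\log\frac{x}{p(k)}\Bigr)\,dx
$$

increases with $s$, because the integrand is increasing. So the cheapest numbers are $1,\dots,r_k$, and their prices add up to $E_{k,r_k}$. Hence

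$$
\min\{\operatorname{cost}(f): f\text{ is integral and displays }L\}=-V(L). \tag{2}
$$

It follows that the least cost of an integral flow is $-V^*$, and that $L$ is displayed at this cost if and only if $V(L)=V^*$.

*Fractional flows.* Suppose that a flow $f$ has a fractional edge, meaning one with value strictly between 0 and 1. All net outflows are integers, so no node meets exactly one fractional edge. The fractional edges thus contain a cycle, if directions are ignored. Add $\theta$ to $f$ on the forward edges of this cycle and subtract $\theta$ on its backward edges. This preserves all net outflows, so it gives a flow for $\theta$ in a bounded closed interval with 0 in its interior. At either end of the interval, some edge of the cycle reaches 0 or 1. Thus $f$ lies between two flows with fewer fractional edges. By induction, every flow is a convex combination of integral flows.

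Cost is linear. Every flow therefore costs at least $-V^*$, with equality only if each integral flow of positive weight in its combination costs $-V^*$. This proves (a), (b) and (c). ∎

Identity (2) alone shows that an integral minimum-cost flow returned by a solver displays an optimal list. The cycle argument is needed only to account for fractional flows, for which [1] cites the integrality theorem.

## 5 LIMITATIONS

The model in [1] allows an item to have several categories, and its Equation 5 counts the item toward all of them. The proof there, however, assigns each item a single category. This restriction cannot be removed, because the statement is false without it.

**Example 5.1.** Take $n=1$, $m=c=2$, $\lambda=1/2$ and $p=(1/2,1/2)$. Item 1 has relevance $1/2$ and belongs to both categories. Item 2 has relevance 0 and belongs only to the first. The two edges into $snk$ have equal cost, so every minimum-cost flow selects item 1. If items count toward all their categories, the objective values are

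$$
\tfrac14-\log 2\approx-0.443\ \text{ for item 1},\qquad -\tfrac12\log2\approx-0.347\ \text{ for item 2}.
$$

The flow selects the worse item.

For overlapping categories, Theorem 4.1 says what the network does instead. It maximizes (1), choosing both the items and the one category toward which each counts. Disjointness plays a similar role in the work of Antikacioglu, Bajpai and Ravi [3], whose diversity objective is solvable by flows for disjoint categories and user types but is NP-hard when they overlap.

## 6 CONCLUSION AND FUTURE WORK

For positive targets and disjoint categories, the optimality of flow-based calibration follows from identity (2), with one cycle argument to handle fractional flows. The proof uses only two properties of the penalty: $E_{k,0}=0$, and the increments $d_k(s)$ do not decrease. It therefore applies to any penalty that is a sum of finite convex functions of the counts $r_k$, after subtracting a constant. A natural next question is how far the network's list can be from optimal when each item counts toward a small number of categories.
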